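\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Sig}{\mathbf\Sigma}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{Only Grouping Shrinks the Confidence Radius\\ of a Stochastic Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard algorithms for the stochastic linear bandit explore in proportion to a confidence radius that grows as the square root of the dimension. Hamidi and Bayati observed that when the actions lie in linearly independent subspaces, or \emph{groups}, the dimension of one group suffices. We ask whether any other structure of the action domain removes the dependence on dimension, and we show that at long horizons none does. Every domain has a unique finest grouping. Fix any action and let $d$ be the dimension of its group. When action sets may depend on past rewards, \emph{every} estimator of the mean reward of that action needs a radius of order $(d/\log d)^{1/4}$. If the domain is a union of unit spheres of subspaces of dimension at least two, every estimator needs order $\sqrt d$. Least squares needs order $\sqrt d$ on every domain. All three exponents are optimal, and the action sets have to react to the data only once. As an application, we determine the worst-case regret of optimally tuned OFUL on every domain. Up to a logarithmic factor it is $(T\sum_jd_j^2)^{1/2}$, where the $d_j$ are the dimensions of the groups.

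\medskip\noindent\emph{Key words:} Stochastic Linear Bandit, Grouped Linear Bandit, Confidence Bounds, Adaptive Data Collection, Sieved Greedy
\end{abstract}

\section{Introduction}

Multiarmed bandit experiments lower the cost of learning by letting early observations guide later decisions. The data they produce are harder to interpret than those of a fixed experiment. Confidence intervals must be wider, and an algorithm that relies on them must explore more. It is therefore useful to know which experiments escape this widening.

More formally, in the \emph{stochastic linear bandit} a policy is shown a subset of an action domain $\X\subset\R^D$ in each of $T$ rounds. It picks one action and receives a noisy linear reward. Confidence intervals have the form ``estimate $\pm\,\rho\,\times$ standard error,'' and we call $\rho$ the \emph{radius}. For one action and a fixed design, a constant radius is valid. For adaptively collected data, \citet{abbasi} proved that a radius of order $\sqrt{D\log T}$ is valid, and the regret of their OFUL algorithm is proportional to it.

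One line of research shows that the dimension cannot be removed in general. \citet[Exercise 20.2]{book} give a design that biases least squares by order $\sqrt D$ standard errors. \citet{hbts} use a bias of the same size to defeat Thompson sampling (TS). \citet{lattimore} and \citet{khamaru} prove lower bounds of order $\sqrt{D\log T}$, and the latter state theirs for every estimator. Each of these results uses actions constructed for the purpose, so none of them says what radius a given domain needs.

In the other direction, \citet{hb} introduced the \emph{grouped linear bandit} (GLB), in which $\X$ lies in the union of $k$ linearly independent subspaces. There the radius depends on the dimension of one subspace, which improves regret bounds by a factor of $\sqrt k$. Many other domains look just as simple: subspaces that overlap slightly, actions with two nonzero coordinates, or domains with only $D+1$ actions. Under a fixed design, all of these admit small radii, even simultaneously over all actions. \emph{Is grouping one of many structures that keep the radius small under adaptive sampling, or is it the only one?}

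\paragraph{Contributions.} We show that it is the only one. Let $a$ be any nonzero action of any domain, and let $d$ be the dimension of its group in the finest grouping. Once the horizon exceeds a polynomial in the dimension and a condition number, the following hold.
\begin{enumerate}
\item If $\X$ is a union of unit spheres of subspaces of dimension at least two, then every estimator of the mean reward of $a$ needs radius $\sqrt d/14$, however the subspaces are arranged (Theorem~\ref{thm:planes}). A single linear relation among the $k$ subspaces of a GLB can thus cancel the whole gain of $\sqrt k$.
\item On an arbitrary domain, every estimator needs a radius of order $(d/\log d)^{1/4}$ (Theorem~\ref{thm:general}). A dimension-free radius therefore requires groups of bounded dimension.
\item On an arbitrary domain, least squares needs a radius of order $\sqrt d$ (Theorem~\ref{thm:ls}).
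\item However their radii are tuned, OFUL and the sieved greedy (SG) algorithm of \citet{hb} have worst-case regret of order at least $(T\sum_jd_j^2)^{1/2}$. The GLB tuning attains this up to a factor of $\log T$ (Theorem~\ref{thm:regret}).
\end{enumerate}
The difficulty in each case is that we cannot choose the actions. We must find a hard instance inside a domain about which we know only that it does not split.

\subsection{Other literature}

\citet{lin} obtain smaller radii by restricting which coordinates are adaptive, whereas we restrict the domain. \citet{jin} determines, up to logarithms, the minimax regret for adaptive action sets of a given size in the unit ball. We use the same model of the environment. \citet{benyahmed} show that OFUL tolerates any positive radius on a \emph{fixed}, smooth and strongly convex action set. Our lower bounds use action sets that react to past rewards, and we make no claim about fixed or i.i.d.\ ones.

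Several of our tools have precedents. Apart from its norm bounds, Lemma~\ref{lem:weights} is known. For graphs it is the theorem of \citet{ak} on prescribing the energies of an electrical network, and in general it follows from work on hyperplane arrangements \citep{crapo,zaslavsky,varchenko}. Lemma~\ref{lem:skeleton} is a variant of results of \citet{murty} and \citet{oxley} on minimally connected matroids. We prove both lemmas in the form we need. Sampling where two hypotheses agree is an idea of \citet{lattimore} and \citet{khamaru}. The second-moment calculation for a hidden sparse set is classical \citep[e.g.,][]{baraud}. Adding up the biases of independent pairs of arms is the method of \citet{hbts}.

\subsection{Organization}

Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:skeleton} describes the structure that every group contains. Section~\ref{sec:all} proves the lower bounds for all estimators. Section~\ref{sec:ls} treats least squares and regret. The remaining proofs are in Appendix~\ref{sec:app}.

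\section{Problem Formulation and Notation}\label{sec:setting}

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_M=\sqrt{x^\top Mx}$. The letters $c,C,d_0$ denote positive universal constants, which we have not optimized.

The \emph{domain} $\X$ is a subset of the unit ball that spans $\R^D$. We assume that it contains the zero action, which serves for idling and as an outside option. An \emph{environment} consists of a parameter $\theta$ with $\|\theta\|\le1$ and a rule that offers a finite set $\mathcal A_t\subseteq\X$ in round $t$. The rule may be random and may depend on $\theta$ and on the history. The policy picks $A_t\in\mathcal A_t$ and observes $Y_t=\ip{\theta,A_t}+\varepsilon_t$, where $\varepsilon_t\sim\mathcal N(0,1)$ is independent of the past. Its regret is $\E\sum_{t\le T}\max_{A\in\mathcal A_t}\ip{\theta,A-A_t}$. We set
\[
V_t:=I+\sum_{s\le t}A_sA_s^\top,\qquad \Sig_t:=V_t^{-1},\qquad \widehat\theta_t:=\Sig_t\sum_{s\le t}A_sY_s .
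\]
An \emph{estimator} $\widehat\mu$ of $\ip{\theta,a}$ is any function of the history after round $T$. It may depend on $\X$, $a$ and $T$, but like a policy it is not told the rule.

An environment \emph{forces} an action by offering it alone. It is \emph{two-stage} if it forces a sequence of actions chosen before any reward is seen, and then forces a second sequence chosen from the results of the first. Unused rounds are filled with the zero action.

\begin{defn}[Needed radius]
An estimator $\widehat\mu$ \emph{needs radius} $\rho$ at $a$ if, in some two-stage environment,
\[
\mathbb P\big(|\widehat\mu-\ip{\theta,a}|\ge\rho\|a\|_{\Sig_T}\big)\ge 2/5 .
\]
\end{defn}

\paragraph{Groups.} A family of nonzero vectors is \emph{connected} if it cannot be split into two nonempty parts whose spans meet only in $0$. This is connectivity in the sense of matroids.

\begin{defn}[Finest grouping]
Split $\X\setminus\{0\}$ in this way until every part is connected. The spans $Z_1,\dots,Z_k$ of the parts are the \emph{groups} of $\X$, and $d_j:=\dim Z_j$.
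\end{defn}

We have $\R^D=Z_1\oplus\dots\oplus Z_k$ and $\X\subseteq\bigcup_jZ_j$, so every problem is a GLB, possibly with unequal groups or with $k=1$. A connected family lies in one summand of any such decomposition. Hence this decomposition is unique and refines all others. From now on $a$ is a nonzero action, $Z$ is its group, and $d=\dim Z$.

A connected domain can be an arbitrarily small perturbation of one that splits, so the horizon in a lower bound has to depend on a measure of degeneracy.

\begin{defn}[Conditioning]
A finite family is \emph{$\kappa$-conditioned} if every linearly independent subfamily, viewed as the columns of a matrix, has least singular value at least $1/\kappa$. The action $a$ is \emph{$\kappa$-regular} if it belongs to a finite, connected, $\kappa$-conditioned subset of $\X$ that spans $Z$.
\end{defn}

Necessarily $\kappa\ge1$, and every nonzero action is $\kappa$-regular for some $\kappa$ (Appendix~\ref{app:skeleton}). Our benchmark is the following upper bound, whose first part is the observation of \citet{hb}.

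\begin{prop}\label{prop:upper}
Suppose that the groups are mutually orthogonal, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $|\ip{\widehat\theta_t-\theta,A}|\le\rho\|A\|_{\Sig_t}$ for all $A\in Z$ and $t\le T$, where
\begin{equation}\label{eq:glb}
\rho=1+\sqrt{d\log(1+T)+2\log(1/\delta)} .
\end{equation}
In a two-stage environment the same holds at $t=T$ with $\rho=1+2\sqrt d+\sqrt{8\log(2/\delta)}$.
\end{prop}

\begin{rem}
Orthogonality of the groups is a choice of coordinates, and our lower bounds do not use it. The second radius does not depend on $T$. A lower bound of order $\sqrt d$ for two-stage environments is therefore tight up to a constant, however long the horizon is.
\end{rem}

\section{Balanced Weights and Twins}\label{sec:skeleton}

In this section we extract two consequences of connectedness. The first lets us spread the uncertainty about $a$ over the other actions in any proportions we like.

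\begin{lem}[Balanced weights]\label{lem:weights}
Let $a,b_1,\dots,b_N$, with $N\ge1$, be a connected $\kappa$-conditioned family in the unit ball with span $Z$. For every $w\in(0,\infty)^N$, with $|w|:=\sum_iw_i$, there is $x^w\in Z$ with $\ip{a,x^w}=1$ such that the numbers $h_i^w:=\ip{b_i,x^w}$ are nonzero, have signs that do not depend on $w$, and satisfy
\begin{equation}\label{eq:balance}
\sum_{i=1}^N\frac{w_i}{h_i^w}\,b_i=|w|\,a,\qquad \|x^w\|\le\kappa,\qquad \sum_{i=1}^N\Big(\frac{w_i}{h_i^w}\Big)^2\le\kappa^2|w|^2 .
\end{equation}
\end{lem}

If $b_i$ is sampled in proportion to $w_i/(h_i^w)^2$, then its noise accounts for a share $w_i/|w|$ of the variance of the unregularized least-squares estimate at $a$.

\begin{proof}
By connectedness the $b_i$ span $Z$. For $n\in(0,\infty)^N$, the operator $G=\sum_in_ib_ib_i^\top$ is thus invertible on $Z$, and $\psi_i(n):=\ip{b_i,G^{-1}a}$ is a rational function of $n$. Let $J=\{i:\psi_i\equiv0\}$, and fix $n$ with $\psi_j(n)\ne0$ for all $j\notin J$. For $i\in J$ and $j\notin J$,
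\[
0=\partial\psi_i/\partial n_j=-\ip{b_i,G^{-1}b_j}\,\psi_j(n).
\]
So, in the inner product defined by $G^{-1}$, the vectors indexed by $J$ are orthogonal to $a$ and to all the other $b_j$. Connectedness gives $J=\emptyset$.

Let $s_i=\sign\psi_i(n)$ and
\[
P=\{x\in Z:\ip{a,x}=1,\ s_i\ip{b_i,x}\ge0\text{ for all }i\}.
\]
Since $a=\sum_in_i|\psi_i(n)|s_ib_i$, this polytope is bounded. A positive multiple of $G^{-1}a$ lies in it and satisfies all the inequalities strictly. Let $x^w$ maximize $\sum_iw_i\log(s_i\ip{b_i,x})$ over $P$. No inequality is tight at $x^w$, so $\sum_iw_ib_i/h_i^w=\lambda a$ for some $\lambda$. Taking the inner product with $x^w$ gives $\lambda=|w|$.

A vertex $x$ of $P$ solves $B^\top x=(1,0,\dots,0)^\top$, where the columns of $B$ are a basis of $Z$ taken from the family. Hence $\|x\|\le\kappa$ on $P$. Similarly, $(w_i/(|w|h_i^w))_i$ belongs to the polytope $\{f:\sum_if_ib_i=a,\ s_if_i\ge0\}$, which is bounded because $\sum_if_ih_i^w=1$ on it. Its vertices are supported on linearly independent subfamilies, so they have norm at most $\kappa$.
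\end{proof}

The second consequence is that many mean rewards can be changed in pairs, without affecting the others.

\begin{defn}[Twins]
Distinct indices $p,p'\in[N]$ are \emph{twins} if some $y\in Z$ is orthogonal to neither $b_p$ nor $b_{p'}$, but is orthogonal to $a$ and to every other $b_i$.
\end{defn}

Take the inner product of the identity in \eqref{eq:balance} with $y$. When $w_p=w_{p'}$, we find that a multiple $y_p^w$ of $y$ satisfies
\begin{equation}\label{eq:twin}
\ip{b_p,y_p^w}=h_p^w,\qquad\ip{b_{p'},y_p^w}=-h_{p'}^w .
\end{equation}

\begin{lem}[Skeleton]\label{lem:skeleton}
Let $a$ be $\kappa$-regular and $d\ge2$. There is a connected $\kappa$-conditioned family $a,b_1,\dots,b_N$ in $\X$ that spans $Z$, has $d\le N\le2d-2$, and contains $m\ge(d-1)/3$ disjoint pairs of twins.
\end{lem}

The proof is in Appendix~\ref{app:skeleton}. We call such a family a \emph{skeleton}, and we number it so that the pairs are $(p,p')$ with $p\in[m]$ and $p'=p+m$.

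\section{Lower Bounds for All Estimators}\label{sec:all}

We now state our two main results. The first covers the GLB with its independence requirement removed, and the second covers every domain.

\begin{thm}[Unions of subspaces]\label{thm:planes}
Suppose that $Z$ is spanned by two-dimensional subspaces whose unit circles lie in $\X$. There is $T_0$ such that, for all $T\ge T_0$, every estimator needs radius $\sqrt d/14$ at $a$.
\end{thm}

The threshold $T_0$ is a polynomial in $d$ and in a condition number specified in the proof.

\begin{thm}[Arbitrary domains]\label{thm:general}
Let $a$ be $\kappa$-regular, $d\ge d_0$ and $T\ge Cd^5\kappa^6$. Every estimator needs radius $c\,(d/\log d)^{1/4}$ at $a$.
\end{thm}

\begin{exmp}[One linear relation]
Let $\X$ consist of $0$ and the unit spheres of $k\ge2$ subspaces of dimension $r\ge2$. If the subspaces are orthogonal, a radius of order $\sqrt{r\log T}$ is valid. Now place them in general position in $\R^{kr-1}$. Any $k-1$ of them are still independent, but one relation involves all $k$, so there is a single group. Every estimator then needs radius $\sqrt{kr-1}/14$ at every nonzero action. The groups also merge if the subspaces share one coordinate, as in the hybrid model of \citet{li}.
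\end{exmp}

\begin{rem}\label{rem:sharp}
The exponent in Theorem~\ref{thm:general} cannot be raised. On the connected domain $\{0,e_1,\dots,e_d,a\}$ with $a=d^{-1/2}\sum_ie_i$, a radius of order $d^{1/4}\sqrt{\log(dT/\delta)}$ is valid at $a$ (Appendix~\ref{app:sharp}). Up to logarithms, the best radius thus always lies between $d^{1/4}$ and $d^{1/2}$, and both ends occur. We do not locate it within this range for every domain.
\end{rem}

\begin{rem}
For their particular actions, \citet{khamaru} obtain an extra factor of $\sqrt{\log T}$, and they allow the estimator to know the sampling rule. Our bounds hold for given actions. By Proposition~\ref{prop:upper}, the extra factor is not available with two stages.
\end{rem}

\subsection{Two indistinguishable worlds}

Both proofs construct two random two-stage environments, worlds $0$ and $1$, with parameters $\theta^0$ and $\theta^1$. We couple them so that, with probability at least $9/10$,
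\begin{equation}\label{eq:worlds}
\text{the histories coincide,}\qquad\|\theta^0\|,\|\theta^1\|\le1,\qquad\ip{\theta^1-\theta^0,a}\ge2\rho\|a\|_{\Sig_T}.
\end{equation}
On this event any estimator errs by at least $\rho\|a\|_{\Sig_T}$ in one of the worlds. So in some world, with probability at least $9/20$, it makes such an error while the parameter lies in the unit ball. Conditioning on the parameter shows that the estimator needs radius $\rho$.

Both constructions end in the same way. For a family as in Lemma~\ref{lem:weights}, put
\[
\eta:=\frac1{800N},\qquad\gamma:=\frac{\sqrt\eta}{\kappa^2}.
\]
For a nonempty $S\subseteq[N]$, let $w_i=1$ on $S$ and $w_i=\eta$ elsewhere, and write $x^S,h_i^S,y_p^S$ for $x^w,h_i^w,y_p^w$. The \emph{completion} of $S$ forces $\lceil\eta/(\gamma h_i^S)^2\rceil$ pulls of $b_i$ for each $i\notin S$. By \eqref{eq:balance} it takes at most $CN^4\kappa^6$ rounds.

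\begin{lem}[Completion]\label{lem:completion}
\emph{(a)} If $|\ip{b_i,\theta^1-\theta^0}|\le2\gamma|h_i^S|$ for all $i\notin S$, then the laws of the rewards of the completion under $\theta^0$ and $\theta^1$ are within total variation $1/20$.

\emph{(b)} Suppose that the pulls outside the completion satisfy $\sum_tA_tA_t^\top\succeq K^{-1}\sum_{i\in S}b_ib_i^\top/(\gamma h_i^S)^2$ for some $K\ge1$. Then $\|a\|_{\Sig_T}\le\gamma\sqrt{K/|S|}$.
\end{lem}

\begin{proof}
The squared distance between the two mean vectors is at most $4N(\eta+\gamma^2\kappa^2)\le1/100$, so (a) follows from Pinsker's inequality. For (b), \eqref{eq:balance} and the Cauchy--Schwarz inequality give, for every $v\in\R^D$,
\[
|w|\ip{a,v}^2\le\sum_iw_i\ip{b_i,v}^2/(h_i^S)^2\le K\gamma^2\|v\|_{V_T}^2 .
\]
Take $v=\Sig_Ta$ and use $|w|\ge|S|$.
\end{proof}

\subsection{Unions of subspaces}

The first stage samples one direction in each of many planes. It leaves two equally plausible parameters that differ by about one standard error in every plane. The second stage samples, in each plane, the direction on which those two parameters agree.

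\begin{proof}[Proof of Theorem~\ref{thm:planes}]
\emph{Geometry.} Take a minimal collection $\Pi_1,\dots,\Pi_q$ of the given planes that spans $Z$, so that $d/2\le q\le d$. By minimality, for each $j$ there is $y_j\in Z$ that is orthogonal to all the other planes and whose projection on $\Pi_j$ has length one. Let $b_j$ be a unit vector of $\Pi_j$ orthogonal to $y_j$. Append a skeleton of $a$ to obtain a family $a,b_1,\dots,b_N$ with $N\le3d$. It is connected, because the skeleton is connected and spans $Z$. Choose $\kappa$ so that this family is $\kappa$-conditioned and all $\|y_j\|\le\kappa$.

Let $S=[q]$, $x=x^S$, $h_i=h_i^S$, and $h_*=\min\{1,\min_i|h_i|\}$. By \eqref{eq:balance}, $h_*\ge\eta/(\kappa N)$. Let $g_j$ be a unit vector of $\Pi_j$ orthogonal to $x$. Then $|\ip{g_j,y_j}|$ equals $|h_j|$ divided by the length of the projection of $x$ on $\Pi_j$, so it is at least $h_*/\kappa$. The vectors $u_j:=y_j/\ip{g_j,y_j}$ therefore satisfy, for $i,j\in[q]$,
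\[
\ip{g_i,u_j}=\mathbb I(i=j),\qquad\ip{b_i,u_j}=0,\qquad\|u_j\|\le\kappa^2/h_* .
\]

\emph{First stage.} Let $n=\lceil640q\kappa^4/(\gamma^2h_*^4)\rceil$. In world $\sigma\in\{0,1\}$, let
\[
\theta^\sigma=\sigma\gamma x+e^\sigma,\qquad e^\sigma=\frac1{\sqrt n}\sum_{j\le q}\mu_j^\sigma u_j,\qquad\mu^\sigma\sim\mathcal N(0,I_q),
\]
and force $n$ pulls of each $g_j$. Their mean is $\mu_j^\sigma/\sqrt n$, so the rewards have the same law in both worlds. Given the rewards, the $\mu_j^\sigma$ are independent normal variables of variance $1/2$. Let $F_j$ be their distribution functions.

Give the two worlds the same first-stage rewards, and couple their parameters by
\[
F_j(\mu_j^1)=F_j(\mu_j^0)+\tfrac12\pmod1 .
\]
This preserves the conditional law, so each world has the required distribution. The density of $F_j$ is at most $1/\sqrt\pi$, and hence $\nu_j:=\mu_j^1-\mu_j^0$ satisfies $|\nu_j|\ge\sqrt\pi/2$. Each world can compute $z:=\theta^1-\theta^0$ from its own parameter and the first-stage rewards.

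\emph{Second stage.} Force $n$ pulls of a unit vector $g_j'\in\Pi_j\cap z^\perp$ for each $j$, and then force the completion of $S$. Each $g_j'$ has the same mean in both worlds, so we give it the same rewards.

Since $\ip{b_j,z}=\gamma h_j\neq0$ and $\ip{g_j,z}=\nu_j/\sqrt n$, the vector $b_j/(\gamma h_j)-\sqrt n\,g_j/\nu_j$ lies on the line $\Pi_j\cap z^\perp$. Thus
\[
\frac{b_j}{\gamma h_j}=\frac1{\nu_j}\sqrt n\,g_j+\lambda_j\sqrt n\,g_j',\qquad|\lambda_j|\le\frac1{\gamma|h_j|\sqrt n}+\frac1{|\nu_j|}\le1+\frac2{\sqrt\pi}.
\]
As $\nu_j^{-2}+\lambda_j^2\le6$, the Cauchy--Schwarz inequality yields $b_jb_j^\top/(\gamma h_j)^2\preceq6n(g_jg_j^\top+g_j'g_j'^\top)$. Lemma~\ref{lem:completion}(b) now gives $\|a\|_{\Sig_T}\le\gamma\sqrt{12/d}$.

\emph{Conclusion.} We have $\E\|e^\sigma\|^2\le q\kappa^4/(nh_*^2)$. By Markov's inequality, with probability at least $19/20$ both $\|e^0\|$ and $\|e^1\|$ are at most $\gamma h_*/4$. On that event,
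\[
\|\theta^\sigma\|\le2\gamma\kappa\le1,\qquad\ip{z,a}\ge\gamma/2,\qquad|\ip{b_i,z}|\le2\gamma|h_i|\quad\text{for all }i.
\]
By Lemma~\ref{lem:completion}(a), the rewards of the completion can then be coupled to agree with probability at least $19/20$. This proves \eqref{eq:worlds} with $\rho=\sqrt{d/192}\ge\sqrt d/14$. The construction takes at most $2qn+CN^4\kappa^6$ rounds, which is polynomial in $d$ and $\kappa$.
\end{proof}

\subsection{Arbitrary domains}

A general domain may contain no action on which two given parameters agree. We instead hide the difference between the worlds in a small random set of twins. The right sample size for each twin depends on the hidden set and could reveal it. Lemma~\ref{lem:weights} confines these sizes to $O(\log d)$ scales, few enough to be disguised by random choices.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Scales.} Take a skeleton, and let $h_i$ be given by Lemma~\ref{lem:weights} with $w=(1,\dots,1)$. For a nonempty $S\subseteq[m]$, the ratios $v_i=h_i^S/h_i$ are positive. Take the inner product of the identity in \eqref{eq:balance} for each of these two weight vectors with the point $x^w$ of the other. This gives
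\[
\sum_iv_i=N,\qquad\sum_{p\in S}1/v_p\le N .
\]
So $1/N\le v_p\le N$ for $p\in S$. Hence $\ell_p(S):=\lfloor\log_2v_p\rfloor$ belongs to the set $\Lambda$ of integers of absolute value at most $\lceil\log_2N\rceil$. Put
\[
H=e^5|\Lambda|,\qquad s=\big\lfloor\sqrt{m/(200H)}\big\rfloor .
\]
For $d\ge d_0$ we have $s\ge\max\{1,c\sqrt{d/\log d}\}$.

In both worlds, the first stage draws $\ell\in\Lambda^m$ and forces $n_p=\lceil(\gamma2^{\ell_p}h_p)^{-2}\rceil$ pulls of $b_p$ for each $p\in[m]$. By \eqref{eq:balance} this takes at most $CN^5\kappa^6$ rounds. If $p\in S$ and $\ell_p=\ell_p(S)$, then $\nu_p^S:=\sqrt{n_p}\,\gamma h_p^S$ satisfies
\begin{equation}\label{eq:shift}
1\le(\nu_p^S)^2\le4+\gamma^2\kappa^2\le5 .
\end{equation}
Let $O$ denote $\ell$ together with the first-stage rewards.

\emph{World 1.} Draw a uniform subset $S\subseteq[m]$ of size $s$. Set $\ell_p=\ell_p(S)$ on $S$, and draw the other $\ell_p$ independently and uniformly. Let
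\[
\theta^1=\gamma\Big(x^S-\sum_{p\in[m]\setminus S}y_p^S\Big).
\]
Then $\ip{\theta^1,a}=\gamma$. By \eqref{eq:twin}, for $p\in[m]\setminus S$ the means of $b_p$ and $b_{p'}$ are $0$ and $2\gamma h_{p'}^S$. Every other $b_i$ has mean $\gamma h_i^S$. Evaluating $\theta^1\in Z$ on a basis from the skeleton gives $\|\theta^1\|\le2\gamma\kappa^2\sqrt d\le1$. The second stage is the completion of $S$.

\emph{World 0.} Let $\theta^0=0$, and draw all the $\ell_p$ independently and uniformly. After the first stage, draw $S$ from the conditional law that it has in world 1 given $O$, and arbitrarily if $O$ is impossible in world 1. Then force the completion of $S$.

\emph{Comparison.} Let $\xi_p$ be the sum of the first-stage rewards of $b_p$, divided by $\sqrt{n_p}$. The likelihood ratio of $O$ in world 1 relative to world 0 is the average over $S$ of
\[
R_S=\prod_{p\in S}|\Lambda|\,\mathbb I\big(\ell_p=\ell_p(S)\big)\exp\big(\nu_p^S\xi_p-(\nu_p^S)^2/2\big).
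\]
In world 0, factors with different $p$ are independent and have mean one. So \eqref{eq:shift} gives $\E_0[R_SR_{S'}]\le H^{|S\cap S'|}$. For a fixed $S$ and a uniform $S'$,
\[
\E H^{|S\cap S'|}=\sum_{J\subseteq S}(H-1)^{|J|}\,\mathbb P(J\subseteq S')\le\Big(1+\frac{Hs}m\Big)^s\le e^{1/200}.
\]
The two laws of $O$ are therefore within total variation $\frac12\sqrt{e^{1/200}-1}\le1/20$. So are the laws of $(O,S)$, since $S$ has the same conditional law in both worlds. Together with Lemma~\ref{lem:completion}(a), this gives a coupling under which the histories coincide with probability at least $9/10$. In world 1, \eqref{eq:shift} and Lemma~\ref{lem:completion}(b) give $\|a\|_{\Sig_T}\le\gamma/\sqrt s$. Hence \eqref{eq:worlds} holds with $\rho=\sqrt s/2$.
\end{proof}

\section{Least Squares and the Regret of OFUL, SG, and TS}\label{sec:ls}

The algorithms studied by \citet{hb} center their intervals at $\widehat\theta_t$. In this section we show that the exponent for this estimator is $1/2$ on every domain, and we derive the consequences for regret.

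\subsection{The radius of least squares}

\begin{thm}[Least squares]\label{thm:ls}
Let $a$ be $\kappa$-regular, $d\ge2$ and $T\ge Cd^2\kappa^6$. There is a two-stage environment with $\theta=0$ in which, with probability at least $1-e^{-(d-1)/810}$,
\[
\ip{\widehat\theta_T,a}\le-\tfrac1{20}\sqrt{d-1}\;\|a\|_{\Sig_T}.
\]
\end{thm}

The environment resamples the luckier member of each pair of twins. This dilutes good luck and leaves bad luck in place. Because the two actions are twins, the choice does not affect the weight that least squares gives to the rest of the skeleton.

\begin{proof}
Take a skeleton and $w=(1,\dots,1)$, and omit the superscript $w$. Put $c_i=b_i/h_i$, so that $\sum_ic_i=Na$ and $\ip{c_i,x}=1$. Let
\[
\omega=10^{-3},\qquad M=2\kappa^4/\omega,\qquad\tau=(3MN)^{-1/2}.
\]
A \emph{block} of $b_i$ is $n_i=\lceil M/h_i^2\rceil$ pulls. Its \emph{score} is the sum of its noise terms times $\sign(h_i)/\sqrt{n_i}$. The first stage forces two blocks of each of the $2m$ twins and three blocks of every other $b_i$. In each pair, the second stage forces four more blocks of the twin with the larger total score. By \eqref{eq:balance} this takes at most $Cd^2\kappa^6$ rounds. The scores, listed in order of time, form a standard normal vector $\xi$ of length $3N+2m\le8(d-1)$.

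\emph{The ideal design.} Let $\beta_i\in\{2,3,6\}$ be the number of blocks of $b_i$, and let $\bar\xi_i$ be their average score. On $Z$, define
\[
G=M\sum_i\beta_ic_ic_i^\top,\qquad\bar E=\sqrt M\sum_i\beta_i\bar\xi_ic_i .
\]
By \eqref{eq:twin}, we can choose the signs in $x'=x+\frac12\sum_p\pm y_p$ so that $\ip{c_i,x'}=3/\beta_i$ for all $i$. Then $Gx'=3MNa$ and $\ip{a,x'}=1$. It follows that
\[
\|a\|_{G^{-1}}=\tau,\qquad a^\top G^{-1}\bar E=\tau W,\qquad\text{where }W:=\sqrt{3/N}\sum_i\bar\xi_i .
\]
A pair with first-stage totals $X,X'\sim\mathcal N(0,2)$ and second-stage total $X''\sim\mathcal N(0,4)$ contributes
\[
\tfrac12\min(X,X')+\tfrac16\max(X,X')+\tfrac16X''
\]
to $\sum_i\bar\xi_i$. This has mean $-\frac13\sqrt{2/\pi}$, and its gradient in $\xi$ has squared norm $2/3$ almost everywhere. Every other index contributes mean zero and squared gradient norm $1/3$. Thus $W$ is a $1$-Lipschitz function of $\xi$, and Lemma~\ref{lem:skeleton} gives
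\[
\E W=-m\sqrt{\frac2{3\pi N}}\le-\sqrt{\frac{d-1}{27\pi}}\le-0.108\sqrt{d-1}.
\]

\emph{Rounding and regularization.} The ratios $r_i=n_ih_i^2/M$ lie in $[1,1+\omega/2]$, and $G\succeq M\kappa^{-4}I=(2/\omega)I$ on $Z$. The subspace $Z$ is invariant under $V_T$, and on it $G\preceq V_T\preceq(1+\omega)G$. The vector $E:=\sum_tA_t\varepsilon_t$ is obtained from $\bar E$ by multiplying the scores of $b_i$ by $\sqrt{r_i}$. So $\|\bar E\|_{G^{-1}}\le\|\xi\|$ and $\|E-\bar E\|_{G^{-1}}\le\omega\|\xi\|$, which gives
\[
a^\top\Sig_TE\le\tau\,(W+2\omega\|\xi\|).
\]
The function $W+2\omega\|\xi\|$ is $1.002$-Lipschitz and has mean at most $-\sqrt{d-1}/10$. By Gaussian concentration, with probability at least $1-e^{-(d-1)/810}$,
\begin{equation}\label{eq:bias}
a^\top\Sig_TE\le-\tau\sqrt{d-1}/20,\qquad\text{while}\quad\|a\|_{\Sig_T}\le\tau .
\end{equation}
When $\theta=0$ we have $\widehat\theta_T=\Sig_TE$, which completes the proof.
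\end{proof}

\subsection{Regret under optimal tuning}

A \emph{tuning} is any deterministic choice of radii $\rho_t(A)\ge0$. It may depend on the round, the action, the horizon and the domain. Let $\mathsf U_t(A)$ and $\mathsf L_t(A)$ equal $\ip{\widehat\theta_{t-1},A}\pm\rho_t(A)\|A\|_{\Sig_{t-1}}$, and let $\mathsf B_t=\max_{\mathcal A_t}\mathsf L_t$. With sieving rate $\alpha\in(0,1]$, SG keeps the actions that satisfy
\[
\mathsf U_t(A)\ge(1-\alpha)\mathsf B_t+\alpha\max_{\mathcal A_t}\mathsf U_t
\]
and plays the one with the highest estimated reward. OFUL is the case $\alpha=1$. When offered $\{A,0\}$, SG plays $A$ if $\mathsf U_t(A)>0$ and plays $0$ if $\mathsf U_t(A)<0$. TS with inflation $\iota$ plays the best action for a draw from $\mathcal N(\widehat\theta_{t-1},\iota^2\Sig_{t-1})$.

\begin{cor}[A small radius causes linear regret]\label{cor:linear}
Let $a$ be $\kappa$-regular, $d\ge d_0$ and $T\ge Cd^2\kappa^6$. Suppose that $\rho_t(a)\le\sqrt d/50$ in at least $T/4$ of the rounds $t>T/2$. Then SG has regret at least $cT/\kappa^2$ in some environment. The same conclusion holds for TS if $\iota^2\le d/(3200\log(2T))$.
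\end{cor}

\begin{proof}
Let $\Delta=\tau\sqrt d/50$, which lies between $c/\kappa^2$ and $1/\kappa^2$. Let $\theta=\Delta a/\|a\|^2$, so that $\|\theta\|\le\kappa\Delta\le1$. Run the construction of Theorem~\ref{thm:ls} within the first $T/2$ rounds. The environment knows $\theta$, so it can compute the scores. For $d\ge d_0$, \eqref{eq:bias} holds with probability at least $1/2$. On that event, since $a^\top\Sig\theta\ge0$,
\[
\ip{\widehat\theta,a}=\Delta-a^\top\Sig\theta+a^\top\Sig E\le\tau\sqrt d\,\big(\tfrac1{50}-\tfrac1{21}\big)\le-\tau\sqrt d/40 .
\]
Now offer $\{a,0\}$ in the rounds $t>T/2$ with $\rho_t(a)\le\sqrt d/50$, and offer $\{0\}$ otherwise. SG plays $0$, which leaves its statistics unchanged, so it loses $\Delta$ in each of these rounds. To TS, offer $\{a,0\}$ in all rounds $t>T/2$. Until it first plays $a$, it does so with probability at most $e^{-d/(3200\iota^2)}\le1/(2T)$ per round.
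\end{proof}

A large radius causes overexploration instead. Combining the two effects determines the regret of the best tuning.

\begin{thm}[Regret under optimal tuning]\label{thm:regret}
Suppose that $\X$ contains a $\kappa$-conditioned basis of $\R^D$ made of $\kappa$-regular actions. Let $T\ge CD^3\kappa^6$, $\alpha\in(0,1]$ and $Q=\sum_jd_j^2$.

\emph{(a)} For every tuning, SG has regret at least $c\sqrt{QT}$ in some environment whose action sets have at most two elements.

\emph{(b)} If the groups are orthogonal, then SG with the radii \eqref{eq:glb} and $\delta=1/(DT)$ has regret at most $C\alpha^{-1}\sqrt{QT}\log T$ in every environment.
\end{thm}

Every domain satisfies the hypothesis for some $\kappa$. Part (b) is the analysis of \citet{hb} with unequal groups, and part (a) is its converse. The proof is in Appendix~\ref{app:regret}.

\begin{exmp}[Pairwise comparisons]
Let the nonzero actions be $(e_u-e_v)/\sqrt2$ for the edges $uv$ of a $2$-connected graph on $d+1$ vertices. They form one group of dimension $d$. By total unimodularity, every nonsingular square submatrix of the incidence matrix has an inverse with entries in $\{0,\pm1\}$, so we may take $\kappa=\sqrt2\,d$. For $T\ge Cd^9$, every tuning of OFUL then has worst-case regret at least $cd\sqrt T$. Treating the edges as unrelated arms gives regret $O(\sqrt{dT}\log T)$ whenever there are $O(d)$ edges, by the proof of part (b). So on \emph{every} sparse $2$-connected graph, using the linear structure costs OFUL a factor of $\sqrt d$ in the worst case, up to a logarithm. This also shows that Theorem~\ref{thm:regret} concerns these policies and is not a minimax bound over all policies.
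\end{exmp}

\appendix
\section{Additional Proofs}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:upper}}

With orthogonal groups, $V_t$ is block diagonal. Let $E_t$ be the sum of $A_s\varepsilon_s$ over the rounds $s\le t$ with $A_s\in Z$. For $A\in Z$,
\[
|\ip{\widehat\theta_t-\theta,A}|\le(1+\|E_t\|_{\Sig_t})\|A\|_{\Sig_t}.
\]
Theorem 1 of \citet{abbasi}, applied in $Z$, states that with probability at least $1-\delta$ we have $\|E_t\|_{\Sig_t}^2\le\log\det(V_t|_Z)+2\log(1/\delta)$ for all $t$. This gives \eqref{eq:glb}.

In a two-stage environment, let $E^{(i)}$ and $G_i$ be the contributions of stage $i$ to $E_T$ and to $\sum_tA_tA_t^\top$. Then $\|E_T\|_{\Sig_T}\le\sum_{i=1}^2\|E^{(i)}\|_{(I+G_i)^{-1}}$. Given everything fixed before stage $i$, the $i$th term is a $1$-Lipschitz function of the noise with second moment at most $d$. It therefore exceeds $\sqrt d+\sqrt{2\log(2/\delta)}$ with probability at most $\delta/2$.\qed

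\subsection{Proof of Lemma~\ref{lem:skeleton}}\label{app:skeleton}

\emph{Ears.} Consider a connected family, finite or infinite, whose span has dimension $r$. Start with the line $U$ spanned by one member. As long as $U$ is not the whole span, connectedness implies that the members outside $U$ span some nonzero $v\in U$. Let $P$ be a smallest subfamily of members outside $U$ with this property. We call $P$ an \emph{ear} and $v$ its \emph{attachment}, and we replace $U$ by $U+\spn P$.

By minimality, $P$ is linearly independent, and every nonzero vector of $U\cap\spn P$ has all its coefficients on $P$ nonzero. Hence $U\cap\spn P=\R v$, and the dimension grows by $|P|-1\ge1$. So there are at most $r-1$ ears, with at most $2(r-1)$ members in total.

The starting member and the ears form a connected family. Indeed, by induction, a splitting would put all earlier members on one side and a nonempty part $P''$ of the newest ear on the other. The part of $v$ supported on $P''$ would then be a nonzero vector in both spans.

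Apply this to the nonzero actions in $Z$, starting from $a$. We obtain a finite connected spanning set, so $a$ is $\kappa$-regular for some $\kappa$. Next, inside a set that witnesses $\kappa$-regularity, choose a smallest connected subset $b_0=a,b_1,\dots,b_N$ that contains $a$ and spans $Z$. The ears show that $N\le2d-2$. Each member lies in the span of the others. Thus $N\ge d$, and deleting any $b_e$ with $e\in[N]$ must destroy connectedness.

\emph{The dual family.} Let $\mathcal F=\{f\in\R^{N+1}:\sum_{i=0}^Nf_ib_i=0\}$, which has dimension $N+1-d$. Let $\phi_i$ be the $i$th coordinate functional on $\mathcal F$. These functionals are nonzero and span the dual of $\mathcal F$. They also form a connected family. Otherwise, every $f\in\mathcal F$ would be a sum of two elements of $\mathcal F$ supported on the two sides of a splitting, and the same partition would split the $b_i$.

If $\phi_{p'}=\lambda\phi_p$, then $\lambda e_p-e_{p'}$ is orthogonal to $\mathcal F$, so it equals $(\ip{b_i,y})_{i=0}^N$ for some $y\in Z$. Hence distinct $p,p'\in[N]$ with parallel functionals are twins.

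Call $e\in[N]$ \emph{single} if $\phi_e$ is parallel to no other $\phi_i$. Construct ears for the family $(\phi_i)$, starting from $\phi_0$. We claim that for each single $e$, the functional $\phi_e$ is parallel to an attachment.

To see this, split $\{0,\dots,N\}\setminus\{e\}$ into $J'\ni0$ and $J''\ne\emptyset$ so that the corresponding spans of the $b_i$ meet only in $0$. Let $U'$ and $U''$ be the spans of the $\phi_i$ over $J'\cup\{e\}$ and over $J''\cup\{e\}$. Every $f\in\ker\phi_e$ is a sum of elements of $\mathcal F$ supported on $J'$ and on $J''$. A functional in $U'\cap U''$ vanishes on both, so $U'\cap U''=\R\phi_e$. As $e$ is single, no $\phi_i$ with $i\in J''$ lies in $U'$. So some ear meets $J''$.

Let $P$ be the first such ear, let $v$ be its attachment, and let $U\subseteq U'$ be the subspace built before it. Write $v=v'+v''$, where $v''$ is the part supported on $P''=P\cap J''$. Then $v''=v-v'$ lies in $U'\cap U''$, so it is a nonzero multiple of $\phi_e$. Since $e$ is single, $|P''|\ge2$. If $\phi_e\notin U$, then $(P\setminus P'')\cup\{e\}$ is a smaller family outside $U$ whose span contains $v$, which is impossible. Therefore $\phi_e\in U\cap\spn P=\R v$, as claimed.

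\emph{Counting.} There are at most $N-d$ ears, and hence at most $N-d$ single indices. So at least $d$ indices in $[N]$ are not single. Group them by the direction of $\phi_i$. Each class has at least two elements, except possibly the class parallel to $\phi_0$. A class of size $n\ge2$ contains at least $n/3$ disjoint pairs, and so $m\ge(d-1)/3$.\qed

\subsection{Proof of the claim in Remark~\ref{rem:sharp}}\label{app:sharp}

Assume that $d\ge4$. Draw $T$ rewards for each action in advance. Let $\bar Y_{i,n}$ be the average of the first $n$ rewards of $e_i$, with $\bar Y_{i,0}=0$. Let the index $i=0$ refer to $a$, with $\theta_0=\ip{\theta,a}$. Put $\beta=2\sqrt{\log(2(d+2)T/\delta)}$. By a union bound, with probability at least $1-\delta$, for all $0\le i\le d$ and $0\le n\le T$,
\[
|\bar Y_{i,n}-\theta_i|\le\frac\beta{\sqrt{1+n}},\qquad\Big|\sum_{j=1}^d(\bar Y_{j,n}-\theta_j)\Big|\le\beta\sqrt{\frac d{1+n}} .
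\]
Let $n_i$ be the numbers of pulls and $v=\sum_{i\ge1}(1+n_i)^{-1}$, so that $\|a\|_{\Sig_T}^{-2}=n_0+d/v$. If $n_0\ge d/v$, use $\bar Y_{0,n_0}$, whose error is at most $\sqrt2\beta\|a\|_{\Sig_T}$. Otherwise let $n=\lfloor\sqrt d/v\rfloor\le T$ and use $d^{-1/2}\sum_{i\ge1}\bar Y_{i,\min(n_i,n)}$. Its error is at most
\[
\frac\beta{\sqrt d}\Big(\sqrt{\frac d{1+n}}+\sum_{i\ge1:\,n_i<n}\frac2{\sqrt{1+n_i}}\Big)\le\frac\beta{\sqrt d}\big(d^{1/4}\sqrt v+2\sqrt n\,v\big)\le3\beta d^{1/4}\sqrt{\frac vd}\le5\beta d^{1/4}\|a\|_{\Sig_T}.
\]
This proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\emph{Part (a).} Let $g_1,\dots,g_D$ be the given basis, and let $d(i)$ be the dimension of the group of $g_i$. Then $\sum_id(i)=Q\le D^2$. Call $i$ \emph{large} if $d(i)\ge d_0$. We distinguish three cases.

\emph{Case 1: the large indices contribute less than $Q/2$ to $\sum_id(i)$.} Then $Q\le2d_0D$. Offer each $\{g_i,0\}$ for $n=\lfloor T/D\rfloor$ rounds, and let $\ip{\theta,g_i}=\pm1/(2\sqrt n)$ with independent uniform signs. Then $\|\theta\|\le\kappa\sqrt{D/n}\le1$. By Pinsker's inequality, flipping one sign changes the law of the history by at most $1/2$ in total variation. So any policy errs with probability at least $1/4$ in each of these rounds. For some choice of signs, its regret is at least $D\sqrt n/8\ge c\sqrt{QT}$.

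\emph{Case 2: for some large $i$, we have $\rho_t(g_i)\le\sqrt{d(i)}/50$ in at least $T/4$ of the rounds $t>T/2$.} Corollary~\ref{cor:linear} gives regret at least $cT/\kappa^2\ge c\sqrt{QT}$.

\emph{Case 3: neither of the above holds.} Put
\[
\Delta=\frac1{150}\sqrt{\frac QT},\qquad n_i=\Big\lfloor\frac{Td(i)}{4Q}\Big\rfloor\ge\frac{Td(i)}{8Q}\ge\frac{CD\kappa^6}8 .
\]
Define $\theta$ by $\ip{\theta,g_i}=-\Delta$ for all $i$, so that $\|\theta\|\le\kappa\sqrt D\Delta\le1$. In the first $T/2$ rounds, force $n_i$ pulls of each $g_i$. Since $\sum_in_i\le T/4$, we can assign to each large $i$ its own $n_i$ rounds $t>T/2$ in which $\rho_t(g_i)>\sqrt{d(i)}/50$. Offer $\{g_i,0\}$ in those rounds, and $\{0\}$ in all unused rounds.

Throughout the second half, the number of pulls $N_i$ of $g_i$ lies in $[n_i,2n_i]$. Let $(g_i^*)$ be the dual basis, so that $\|g_i^*\|\le\kappa$. Then
\[
\|g_i\|_{\Sig}^{-2}\le\|g_i^*\|_V^2\le\kappa^2+2n_i\le Td(i)/Q .
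\]
In its assigned rounds, the bonus $\rho_t(g_i)\|g_i\|_{\Sig}$ therefore exceeds $3\Delta$.

Let $\bar Y_i$ be the current average reward of $g_i$, and define $\bar\theta$ by $\ip{\bar\theta,g_i}=\bar Y_i$. Then $\widehat\theta=(I-\Sig)\bar\theta$, so $\|\widehat\theta\|\le\kappa\|\bar Y\|$. The normal equations read $\widehat\theta+\sum_lN_l(\ip{\widehat\theta,g_l}-\bar Y_l)g_l=0$. Their inner product with $g_i^*$ gives
\begin{equation}\label{eq:ridge}
|\ip{\widehat\theta,g_i}-\bar Y_i|\le\kappa^2\|\bar Y\|/n_i .
\end{equation}
Draw the noise of each $g_i$ in advance. Let $\zeta_i$ be the largest absolute average of its first $n$ noise terms, over $n_i\le n\le2n_i$. Doob's inequality gives $\E\zeta_i^2\le8/n_i\le C_1\Delta^2/d(i)$, where $C_1=64\cdot150^2$.

Take $d_0\ge4C_1$ and fix a large $i$. By Markov's inequality, with probability at least $1/2$ we have both $\zeta_i\le\Delta$ and $\|\zeta\|\le2\Delta\sqrt{C_1D}$. On that event $\|\bar Y\|\le(1+2\sqrt{C_1})\sqrt D\Delta$, so the right-hand side of \eqref{eq:ridge} is at most $\Delta$ when $C$ is large enough. Hence $\ip{\widehat\theta,g_i}\ge-3\Delta$ and $\mathsf U_t(g_i)>0$ in all rounds assigned to $i$, and SG plays $g_i$ in all of them. The regret is at least
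\[
\frac\Delta2\sum_{i\text{ large}}n_i\ge\frac{\Delta T}{32}\ge c\sqrt{QT}.
\]

\emph{Part (b).} Let $\rho_j$ be the radius of group $j$, so that $\rho_j^2\le Cd_j\log T$. By Proposition~\ref{prop:upper}, all intervals are valid with probability at least $1-1/T$. In that case the regret of round $t$ is at most
\[
\max_{\mathcal A_t}\mathsf U_t-\mathsf L_t(A_t)\le\frac{\mathsf U_t(A_t)-\mathsf B_t}\alpha+\mathsf B_t-\mathsf L_t(A_t)\le\frac2\alpha\,\rho_t(A_t)\|A_t\|_{\Sig_{t-1}} .
\]
Lemmas 10 and 11 of \citet{abbasi}, applied in $Z_j$, give $\sum_{t:A_t\in Z_j}\|A_t\|_{\Sig_{t-1}}^2\le2d_j\log(1+T)$. By the Cauchy--Schwarz inequality, the regret is at most
\[
2+\frac2\alpha\Big(2T\log(1+T)\sum_j\rho_j^2d_j\Big)^{1/2}\le\frac C\alpha\sqrt{QT}\log T .
\]
This completes the proof.\qed

\end{document}
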